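# Interval Prediction of Linear Systems: the Price of Cooperativity

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust planner of Leurent, Efimov and Maillard scores a plan by the worst reward in an interval, which is propagated by a cooperative system. We determine how much of the conservatism of this interval can be removed by changing coordinates or adding states. For well-conditioned stable systems of dimension $p$, a time-invariant cooperative linear predictor needs $\Theta(p\log p+p/\varepsilon)$ states in the worst case to come within $\varepsilon$ of the tightest interval. Both terms are necessary even for symmetric, perfectly known state matrices. With $o(p\log p)$ states, the interval can be too wide by a factor $p^{1/2-o(1)}$, even in time-varying coordinates. The matching predictor is explicit and requires no Metzler assumption. Without cooperativity, the optimal order of a linear predictor is $\Theta(p/\sqrt\varepsilon)$. The lower bounds rest on a counting argument for factorisations of Hankel matrices and on a local anti-concentration inequality for absorption times of Markov chains.

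## 1 Introduction

A planner can only certify the plans that its predictor recognises as safe. Leurent, Efimov and Maillard [1] control a system

$$\dot x(t)=Ax(t)+Bu(t)+D\omega(t),\qquad x\in\mathbb R^p,\quad \underline\omega(t)\le\omega(t)\le\overline\omega(t), \tag{1}$$

by estimating $A$, enclosing the future state in an interval $[\underline x(t),\overline x(t)]$, and planning against the worst reward in that interval. Their suboptimality bound has three terms. Two vanish with sufficient data and computation. The third, $\Delta_\omega$, is attributed to the disturbances and described as irreducible.

Part of this loss is unavoidable, since the disturbances do move the state. Another part is created by the predictor. To isolate it, we take $A$ to be known. The predictor of [1] is then a *cooperative* linear system with $2p$ states: its state matrix is Metzler and its input and output matrices are nonnegative. The usual ways to improve such a predictor are to choose better coordinates and to add redundant ones. We ask how many states are needed when these choices are made optimally.

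Our first contribution, in Section 3, is Algorithm 1, which comes within $\varepsilon$ of the tightest interval with $O(p\log p+p/\varepsilon)$ states. Our second and main contribution, in Section 4, shows that both terms are necessary. Our third, in Section 5, determines the optimal order without cooperativity. Finally, Section 6 draws the consequences for robust control. In one example, the true reward stays close to one while every time-invariant cooperative predictor of order $o(p\log p)$ eventually certifies zero.

**Notation.** Inequalities, $z^+=\max(z,0)$, $z^-=z^+-z$ and $|z|$ are entrywise. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_1$ the sum of absolute entries, and $\|\cdot\|_{2,\infty}$ the largest Euclidean norm of a row. A Metzler matrix has nonnegative off-diagonal entries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

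> **Algorithm 1: Lifted Interval Prediction**
>
> **Input:** $A$, $D$, a bound $\kappa\ge\|A\|$, accuracy $\varepsilon\in(0,1]$.
>
> 1. Set $\eta=\varepsilon/16$, $T=2\log(\sqrt p/\eta)$, $t_0=0$, $W_0=I$.
> 2. While $t_k<T$, set $\tau_k=\kappa^{-2}\min(1,\eta e^{t_k/4})$, $t_{k+1}=t_k+\tau_k$ and $W_{k+1}=W_k(I+\tau_kA)$. Let $K$ be the first index with $t_K\ge T$.
> 3. Apply the embedding of Lemma 1 to the system with output $x=\zeta_0$ and dynamics
> $$\dot\zeta_k=(\zeta_{k+1}-\zeta_k)/\tau_k+W_kD\omega\quad(0\le k<K),\qquad \zeta_K:=W_K\zeta_0 .$$

### 1.1 Related Work

**Interval observers.** Cooperative enclosures [4] have been extended by constant [5] and time-varying [6] changes of coordinates, and by doubling the state [7]. The predictor of [1] comes from [2]. Bako and Andrieu [3] identify the tightest interval, observe that it generally calls for infinitely many states, and discuss the trade-off between tightness and complexity. Zhu, Pati and Yong [8] prove that stable time-invariant lifted observers exist for all detectable systems, and observe that more states tend to give smaller sets. Gould et al. [9] prove that extra variables can only improve their bounds. We know of no earlier matching bounds on the order needed for a given tightness.

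**Positive realisations.** The order needed to write a transfer function as a difference of positive ones is studied in [11, 12], and lower bounds from pole locations appear in [13]. Here the two positive parts must also nearly avoid cancelling, and our hard examples have only real poles. The variance bound of Aldous and Shepp [14] says that a Markov chain with $m$ states has relative timing precision at best $m^{-1/2}$. We need a local version, valid for a vanishing fraction of the paths. The known local bound, the steepest increase property [15], yields only an error of order $m^{-2}$ in our problem, whereas the true order is $m^{-1}$.

**Tools.** Algorithm 1 combines the Euler approximating system of Blanchini and Sznaier [10], a graded mesh, and a restart similar to [3, Proposition 2]. The lower bounds use Maurey's random sparsification [16], counting in the spirit of matrix rigidity [17], loop erasure [18], and the Hankel rank argument of model reduction [19]. Section 5 uses Freud's one-sided approximation theorem [20].

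## 2 Predictor Order

**Assumption 1 (Conditioning).** $A+A^\top\preceq-2I$, $\|A\|\le\kappa$ and $\|D\|\le1$.

This implies $\|e^{At}\|\le e^{-t}$ and the stability condition of [1, Theorem 3]. For a fixed control signal we subtract the undisturbed trajectory, so that $x(0)=0$ and $u=0$. With $H(t)=e^{At}D$, the tightest upper bound [3] is

$$\overline x^\star(t)=\int_0^t \big(H^+(t-s)\overline\omega(s)-H^-(t-s)\underline\omega(s)\big)\,ds,$$

and $\underline x^\star$ is obtained by exchanging $\overline\omega$ and $\underline\omega$.

**Definition 1 (Predictor).** A predictor of order $m$ is a system

$$\dot z=Mz+E\begin{bmatrix}\overline\omega\\-\underline\omega\end{bmatrix},\qquad \begin{bmatrix}\overline x\\-\underline x\end{bmatrix}=Jz,\qquad z(0)=0\in\mathbb R^m,$$

such that $\underline x\le x\le\overline x$ for all bounds and admissible disturbances, and $\underline x\equiv\overline x$ whenever $\underline\omega\equiv\overline\omega$. It is *cooperative* if $M$ is Metzler and $E,J\ge0$. The matrices are constant unless we say *time-varying*, in which case they are locally bounded measurable functions of time.

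The state $z$ need not have any geometric meaning. The definition therefore covers more than changes of coordinates and liftings.

**Definition 2 (Excess).** The excess $\Delta$ is the supremum of $\|\overline x(t)-\overline x^\star(t)\|_\infty$ and $\|\underline x(t)-\underline x^\star(t)\|_\infty$. It is taken over all $t$ and all bounds with $\overline\omega(\cdot)-\underline\omega(\cdot)\le w$ for some constant vector $w$ with $\|w\|_2\le1$.

For such bounds, every side of the tightest interval has length at most one.

Write $\overline x(t)=\int_0^t(G_1(t,s)\overline\omega(s)-G_2(t,s)\underline\omega(s))\,ds$. Definition 1 forces, almost everywhere,

$$G_1-G_2=H(t-s),\qquad Q:=G_1-H^+=G_2-H^-\ge0. \tag{2}$$

Indeed, the first identity expresses exactness when the bounds coincide. It gives $\overline x-\overline x^\star=\int Q(\overline\omega-\underline\omega)$, so inclusion requires $Q\ge0$. The upper endpoint thus contributes

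$$\sup_t\Big\|\int_0^tQ(t,s)\,ds\Big\|_{2,\infty} \tag{3}$$

to the excess, and the lower endpoint is analogous. If $D=I$, then $m\ge p$, because $H(t-s)$ is invertible and factors through $\mathbb R^m$.

Let $m_{\rm coop}(p,\varepsilon)$ be the least $m$ such that every system satisfying Assumption 1 has a cooperative predictor of order at most $m$ and excess at most $\varepsilon$. Define $m_{\rm lin}(p,\varepsilon)$ in the same way without cooperativity.

**Theorem 1 (Optimal orders).** For $\kappa\ge3$, $p\ge3$ and $\varepsilon\in(0,1]$,

$$c\Big(p\log p+\frac p\varepsilon\Big)\le m_{\rm coop}(p,\varepsilon)\le C\kappa^2\Big(\underbrace{p\log p}_{\text{dimension}}+\underbrace{p/\varepsilon}_{\text{accuracy}}\Big),$$

$$c\,\frac p{\sqrt\varepsilon}\le m_{\rm lin}(p,\varepsilon)\le C\kappa\,\frac p{\sqrt\varepsilon}.$$

This follows from Theorems 2–5 below and the bound $m\ge p$.

## 3 Lifted Prediction

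Any realisation of $H$ gives a cooperative predictor by a standard doubling.

**Lemma 1 (Embedding, see [7, 8]).** Suppose $H(t)=J_0e^{M_0t}E_0$ with $M_0\in\mathbb R^{n\times n}$. Let $\widehat M_0$ be $M_0$ with its off-diagonal entries replaced by their absolute values. There is a cooperative predictor of order $2n$ such that, for both endpoints,
$$2Q(t)=|J_0|e^{\widehat M_0t}|E_0|-|H(t)|.$$

For known $A$, the predictor of [1] is this embedding in the coordinates $Z^\top x$ supplied by the following assumption.

**Assumption 2 (Assumption 3 of [1]).** $Z^\top AZ$ is Metzler for some orthogonal $Z$.

Symmetric matrices satisfy it, but a damped planar rotation does not. Algorithm 1 uses the redundant coordinates $\zeta_k=W_kx$ instead.

**Theorem 2 (Upper bound).** Under Assumption 1, Algorithm 1 returns a cooperative predictor with excess at most $\varepsilon$ and order at most $C\kappa^2p(\log p+1/\varepsilon)$. If Assumption 2 also holds, then for every $m\ge2p$ some cooperative predictor of order at most $m$ has

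$$\Delta\le C\Big(\kappa^2\frac pm+\sqrt p\,e^{-m/(12\kappa^2p)}\Big).$$

## 4 Lower Bounds

Both hard systems have $D=I$ and a symmetric $A$ with spectrum in $[-3,-1]$. They satisfy Assumptions 1 and 2.

**Dimension.** Diagonalising a dense matrix can widen the interval by a factor $\sqrt p$. In our first example, removing this factor takes on the order of $\log p$ copies of the state.

**Theorem 3 (Cost of dimension).** For every $p$, there is such a system with the following property. Under the bounds $\overline\omega=-\underline\omega=\mathbf 1/(2\sqrt p)$, every cooperative predictor of order $m$, possibly time-varying, satisfies

$$\max_i\overline x_i(t)\ge c\sqrt p\,e^{-Cm/p}\qquad\text{at some time }t\le Cm/p.$$

Since $\overline x_i^\star\le1/2$, it follows that $\Delta\ge c\sqrt p\,e^{-Cm/p}-1/2$.

**Accuracy.** When an entry of $H$ first changes sign, one of the kernels in (2) must switch on sharply. A cooperative kernel is the density of an absorption time, which limits how sharp the switch can be.

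Consider a finite continuous-time Markov chain, started from a finite measure on its transient states and eventually absorbed. Let $\mu$ be its path measure, restricted to the paths that end in a given absorbing state. Let $T$ be the absorption time, $\nu$ the number of distinct transient states visited, and $F(t)=\mu(T\le t)$.

**Lemma 2 (Local anti-concentration).** For $L\ge1$ and $0<h\le t/(3000\sqrt L)$,

$$\mu(t<T\le t+h,\ \nu\le L)\le\tfrac14F(t+h)+4\sqrt{F(t)F(t+4h)}.$$

The size of the chain does not appear. This lets us handle predictors that share their states among many subsystems.

**Theorem 4 (Cost of accuracy).** For every $p\ge3$, there is an explicit system of the above form on which every cooperative predictor of order $m$ has $\Delta\ge cp/m$.

**Corollary 1 (Order versus excess).**

1. Fix $\kappa\ge3$, and let $p\ge3$ and $m\ge2p$. Over systems satisfying Assumptions 1 and 2, the worst-case optimal excess of cooperative predictors of order at most $m$ is $\Theta\big(p/m+\sqrt p\,e^{-\Theta(m/p)}\big)$.
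2. Fix any system satisfying Assumption 1. If some entry of $H$ has constant sign on $(0,t_\ast)$ and a simple zero at $t_\ast>0$, its optimal cooperative excess is $\Theta(1/m)$ as $m\to\infty$, with constants depending on the system.

## 5 Non-cooperative Prediction

Inclusion only requires the kernels in (2) to be nonnegative. Allowing signed internal dynamics removes the logarithm and squares the convergence rate.

**Theorem 5 (General linear predictors).** Under Assumption 1, for every integer $k\ge1$ there is a predictor of order $p(k+3)$ with $\Delta\le C\kappa^2/k^2$. On the system of Theorem 4, every predictor of order $m$, possibly time-varying, has $\Delta\ge c(p/m)^2$.

## 6 Robust Control

The certificate of [1] is $\hat V^r=\sum_{n\ge1}\gamma^n\underline R_n$, where $\underline R_n$ is the minimum of the reward $R$ over the interval at the $n$-th sampling time.

Suppose that $R$ is 1-Lipschitz for $\|\cdot\|_\infty$, and that the disturbance box is constant with Euclidean diameter $C_\omega$. By Theorem 2, the certificate of Algorithm 1 is within $\varepsilon C_\omega\gamma/(1-\gamma)$ of the best certificate any interval can give, for every control signal. Smaller predictors can lose almost everything.

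**Corollary 2 (A safe plan that cannot be certified).** Take the system of Theorem 3 with $p$ large, the reward $R(x)=(1-\|x\|_\infty)^+$, and the bounds $\overline\omega=-\underline\omega=\mathbf 1/(2p^{3/4})$.

1. Algorithm 1 with $\varepsilon=1/2$ has order $O(p\log p)$ and certifies a reward of at least $1-p^{-1/4}$ at all times.
2. Every cooperative predictor of order $m\le cp\log p$ certifies reward zero at all times $t\ge Cm/p$.

For the predictor of [1], the certified reward thus vanishes after a time independent of $p$, whatever $Z$ is used. This happens although the dynamics are known and $C_\omega=p^{-1/4}$ tends to zero.

## Conclusion

The conservatism of cooperative linear prediction can be removed, at an optimal cost of $\Theta(p\log p+p/\varepsilon)$ states, against $\Theta(p/\sqrt\varepsilon)$ for general linear prediction. The constants in our proofs are far from practical, and the dependence on $\kappa$ is not matched. For time-varying cooperative predictors, we only place the optimal order between $p\log p+p/\sqrt\varepsilon$ and $p\log p+p/\varepsilon$.

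## Broader Impact

A failure to certify a plan may reflect the size of the predictor rather than a real danger. Our lower bounds do not cover nonlinear set propagation, such as zonotopes or ellipsoids, nor direct integration of the tightest interval for fixed bounds [3]. Our upper bounds assume known dynamics, so an application must account for model error separately.

## References

[1] E. Leurent, D. Efimov, O.-A. Maillard. Robust-adaptive control of linear systems: beyond quadratic costs. *NeurIPS*, 2020.

[2] E. Leurent, D. Efimov, T. Raïssi, W. Perruquetti. Interval prediction for continuous-time systems with parametric uncertainties. *CDC*, 2019.

[3] L. Bako, V. Andrieu. On the tightest interval-valued state estimator for linear systems. arXiv:1805.04182, 2018.

[4] J.-L. Gouzé, A. Rapaport, M. Z. Hadj-Sadok. Interval observers for uncertain biological systems. *Ecological Modelling*, 2000.

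[5] T. Raïssi, D. Efimov, A. Zolghadri. Interval state estimation for a class of nonlinear systems. *IEEE Trans. Automat. Control*, 2012.

[6] F. Mazenc, O. Bernard. Interval observers for linear time-invariant systems with disturbances. *Automatica*, 2011.

[7] F. Cacace, A. Germani, C. Manes. A new approach to design interval observers for linear systems. *IEEE Trans. Automat. Control*, 2015.

[8] F. Zhu, T. Pati, S. Z. Yong. Time-invariant polytopic and interval observers for uncertain linear systems via non-square transformation. arXiv:2512.03160, 2025.

[9] B. Gould, A. Harapanahalli, S. Coogan. Automatic and scalable safety verification using interval reachability with subspace sampling. arXiv:2509.19472, 2025.

[10] F. Blanchini, M. Sznaier. Rational $L^1$ suboptimal compensators for continuous-time systems. *IEEE Trans. Automat. Control*, 1994.

[11] L. Benvenuti, L. Farina, B. D. O. Anderson. Filtering through combination of positive filters. *IEEE Trans. Circuits Syst. I*, 1999.

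[12] B. Nagy, M. Matolcsi, M. Szilvási. Order bound for the realization of a combination of positive filters. *IEEE Trans. Automat. Control*, 2007.

[13] C. A. O'Cinneide. Phase-type distributions and invariant polytopes. *Adv. Appl. Probab.*, 1991.

[14] D. Aldous, L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.

[15] R. Yao. A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models*, 2002.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[17] L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

[18] G. F. Lawler. A self-avoiding random walk. *Duke Math. J.*, 1980.

[19] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 1984.

[20] G. Freud. Über einseitige Approximation durch Polynome I. *Acta Sci. Math. (Szeged)*, 1955.

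[21] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

# Supplementary Material

**Outline.** Sections A.1 and A.2 prove the cooperative upper bounds. Section A.3 treats the cost of dimension, and Sections A.4 and A.5 the cost of accuracy. Section A.6 treats general linear predictors, and Section A.7 the corollaries. Auxiliary notation is local to each proof.

## A Proofs

### A.1 Proof of Lemma 1

Take

$$M=\frac12\begin{bmatrix}\widehat M_0+M_0&\widehat M_0-M_0\\ \widehat M_0-M_0&\widehat M_0+M_0\end{bmatrix},\quad E=\begin{bmatrix}E_0^+&E_0^-\\E_0^-&E_0^+\end{bmatrix},\quad J=\begin{bmatrix}J_0^+&J_0^-\\J_0^-&J_0^+\end{bmatrix}.$$

Subtracting and adding the two halves of the state gives $G_1-G_2=H$ and $G_1+G_2=|J_0|e^{\widehat M_0t}|E_0|$. The system is cooperative, so $Q=\min(G_1,G_2)\ge0$. The two endpoints are symmetric. ∎

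### A.2 Proof of Theorem 2

We first consider arbitrary $\eta,T>0$. The variables $\zeta_k=W_kx$ satisfy the equations of Algorithm 1, which therefore realise $H$. The steps $\tau_k$ are nondecreasing and at most $\kappa^{-2}\le1$. Hence

$$K=\sum_{k<K}\int_{t_k}^{t_{k+1}}\frac{dt}{\tau_k}\le\kappa^2\int_0^{T+1}\big(1+\eta^{-1}e^{-(t-1)/4}\big)dt\le\kappa^2(T+1+6/\eta). \tag{4}$$

**Discretisation error.** For $\tau\le\kappa^{-2}$ we have $\|I+\tau A\|^2\le1-2\tau+\tau^2\kappa^2\le e^{-\tau}$, so $\|W_k\|\le e^{-t_k/2}$. Also $\|e^{\tau A}-I-\tau A\|\le\kappa^2\tau^2/2$. Telescoping gives

$$\|W_k-e^{At_k}\|\le\sum_{l<k}\frac{\kappa^2\tau_l^2}2e^{-(t_k-\tau_l)/2}\le\kappa^2\tau_kt_ke^{-t_k/2}.$$

For $t\in[t_k,t_{k+1}]$ we have $\|e^{At}-e^{At_k}\|\le\kappa\tau_ke^{-t_k}$, and thus

$$\|W_k-e^{At}\|\le\kappa^2\tau_k(1+t_k)e^{-t_k/2}\le\eta(1+t)e^{-(t-1)/4}.$$

The last expression has integral at most $26\eta$ over $[0,\infty)$. Consequently,

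$$\Sigma:=\sum_{k<K}\tau_k|W_kD|\le\int_0^\infty|H|+\Xi,\qquad \Xi\ge0,\quad\|\Xi\|_{2,\infty}\le26\eta. \tag{5}$$

**Closing the chain.** Take $\eta$ and $T$ as in Algorithm 1. Then $\|W_K\|\le\eta/\sqrt p$, so the row sums of $|W_K|$ are at most $\eta$. Since $K\ge2$, we have $\widehat M_0=\operatorname{diag}(\tau_k^{-1}I)(S-I)$, where $S\ge0$ is block cyclic and $S^K$ is block diagonal with blocks $|W_K|$. Thus $S$ has spectral radius below one, and $\widehat M_0$ is Hurwitz.

The integrated kernel $\overline G=|J_0|(-\widehat M_0)^{-1}|E_0|$ solves $\overline G=\Sigma+|W_K|\overline G$. As $\|\int|H|\|_{2,\infty}\le1$, we get $\|\overline G\|_{2,\infty}\le(1+26\eta)/(1-\eta)\le3$. By (3), (5) and Lemma 1,

$$2\Delta\le26\eta+3\eta\le2\varepsilon.$$

The order is $2pK$, which is bounded by (4).

**Under Assumption 2.** Add the state $\xi=Z^\top x$, with $\dot\xi=Z^\top AZ\xi+Z^\top D\omega$, and close the chain by $\zeta_K=W_KZ\xi$. The order is now $2p(K+1)$, and

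$$\overline G=\Sigma+|W_KZ|\,(-Z^\top AZ)^{-1}|Z^\top D|.$$

The rows of the first factor have norm at most $e^{-T/2}$. The other two factors have spectral norms at most $1$ and $\|D\|_F\le\sqrt p$. Hence $2\Delta\le26\eta+\sqrt p\,e^{-T/2}$.

Put $n=m/(2p\kappa^2)$. If $n\ge6$, take $T=n/3$ and $\eta=18/n$, so that the order is at most $m$ by (4). If $n<6$, use $\xi$ alone, which gives order $2p$ and $2\Delta\le\sqrt p$. ∎

### A.3 Proof of Theorem 3

Let $\alpha=1/648$, and let $T_a$ be the Chebyshev polynomial of degree $a$. We first find a matrix whose polynomials lie far from every subspace with a short description.

**Lemma 3.** There is $c_0>0$ such that, for all large $p$, some symmetric $p\times p$ matrix $X$ with $\|X\|\le1$ has the following property. For $1\le k<p$, let $V\in\mathbb R^{kp\times p}$ stack $T_1(X),\dots,T_k(X)$. Then

$$\|V\|\le\sqrt k,\qquad\|V\|_F^2=kp/2,\qquad\|\Pi V\|_F\le\alpha\sqrt{kp}.$$

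The last bound holds for every orthogonal projector $\Pi$ onto a span of at most $\alpha^2kp/4$ integer vectors whose $\ell_1$ norms sum to at most $S=c_0p^2/k$.

*Proof.* Let $X=U\Lambda U^\top$, where $U$ is Haar distributed on $SO(p)$ and $\Lambda$ is diagonal with entries $\cos((2j-1)\pi/2p)$. We have $\|T_a(X)\|\le1$. Discrete orthogonality gives $\operatorname{Tr}T_a(\Lambda)T_b(\Lambda)=(p/2)\mathbb 1_{a=b}$ for $1\le a,b<p$. This proves the first two claims and shows that $\mathbb E\,VV^\top=I/2$.

For a fixed $\Pi$, it follows that $\mathbb E\|\Pi V\|_F\le\alpha\sqrt{kp}/2$. The map $U\mapsto\|\Pi V\|_F$ is $2\sqrt k$-Lipschitz for the Frobenius norm. An $\ell$-Lipschitz function on $SO(p)$ exceeds its mean by $s$ with probability at most $\exp(-(p-2)s^2/(24\ell^2))$ [21, Theorem 5.17]. So the third claim fails for this $\Pi$ with probability at most $e^{-c_1p^2}$, where $c_1>0$ is absolute.

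After padding with zeros, a family of spanning vectors is a point of $\mathbb Z^{k^2p^2}$ with $\ell_1$ norm at most $S$. With $y=c_0/k^3\le1/2$, the number of these points is at most

$$y^{-S}\Big(\frac{1+y}{1-y}\Big)^{k^2p^2}\le(e^3k^3/c_0)^S.$$

For small enough $c_0$, this is at most $e^{c_1p^2/2}$ for every $k$. A union bound over families and over $k$ concludes. ∎

Take $A=\log((2I+X)/9)$, whose spectrum lies in $[-\log9,-\log3]$. Given a predictor of order $m\ge p$, set $k=\lceil4m/(\alpha^2p)\rceil$.

We may assume that $p$ is large and $k<p$. In the remaining cases (take $X=0$ for small $p$), the theorem follows by adjusting $c$ and $C$, because $\overline x_i(1)\ge\overline x_i^\star(1)\ge e^{-3}/(2\sqrt p)$.

Put $\tau=k+1$, $W=\sup_{t\le2\tau}\max_i\overline x_i(t)$ and $G=G_1+G_2$.

**A narrow interval gives a factorisation of small norm.** For $t\le2\tau$ we have $\int_0^t\|G(t,s)\|_1ds\le2p^{3/2}W$. Integrating over $t\in[\tau,2\tau]$ and averaging, we find $u,u'\in[0,1]$ such that the times $t_n=\tau+n+u$ and $s_n=\tau-n-u'$ satisfy

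$$\sum_{n,n'=0}^k\|G(t_n,s_{n'})\|_1\le2\tau p^{3/2}W, \tag{6}$$

and such that (2) holds at all these pairs.

The transition matrices of a cooperative system are nonnegative. Splitting at time $\tau$ therefore gives

$$G_i(t_n,s_{n'})=\sum_{j=1}^mf_j(n)\,g_{ij}(n')^\top\qquad(i=1,2),$$

with vectors $f_j(n),g_{ij}(n')\ge0$ in $\mathbb R^p$.

Expand $T_a(X)=T_a(9e^A-2I)=\sum_{n=0}^k\lambda_{an}e^{An}$. The Chebyshev recurrence gives $\sum_n|\lambda_{an}|\le23^a$. Define $y_j,z_j\in\mathbb R^{kp}$ by their blocks

$$(y_j)_a=\sum_n\lambda_{an}f_j(n),\qquad(z_j)_a=\sum_n\lambda_{an}\big(g_{1j}(n)-g_{2j}(n)\big).$$

By (2), nonnegativity and (6),

$$\mathcal H:=Ve^{A(u+u')}V^\top=\sum_{j=1}^my_jz_j^\top,\qquad \mu:=\sum_j\|y_j\|_1\|z_j\|_1\le2(k23^k)^2\tau p^{3/2}W. \tag{7}$$

**Every such factorisation has large norm.** Discard the zero terms and rescale so that $\|y_j\|_1=\|z_j\|_1$. Then $\sum_j\|y_j\|_1\le\sqrt{m\mu}$. Set $\delta=4\sqrt{m\mu}/S$.

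Round every coordinate, independently and without bias, to an adjacent multiple of $\delta$. Write the results as $y_j+\xi_j$ and $z_j+\zeta_j$. The rounding of a number $v$ has expected absolute value $|v|$ and variance at most $\delta|v|$. Hence each of the two integer families $((y_j+\xi_j)/\delta)_j$ and $((z_j+\zeta_j)/\delta)_j$ has expected total $\ell_1$ norm at most $S/4$. Moreover,

$$\mathbb E\Big\|\sum_j\xi_j\zeta_j^\top\Big\|_F^2=\sum_j\mathbb E\|\xi_j\|_2^2\,\mathbb E\|\zeta_j\|_2^2\le\delta^2\mu.$$

By three applications of Markov's inequality, there is an outcome where both totals are at most $S$ and $\|\sum_j\xi_j\zeta_j^\top\|_F\le2\delta\sqrt\mu$. Let $\Pi_1,\Pi_2$ project onto the spans of the two families. Since $(I-\Pi_1)y_j=-(I-\Pi_1)\xi_j$, and likewise for $z_j$,

$$\|(I-\Pi_1)\mathcal H(I-\Pi_2)\|_F\le2\delta\sqrt\mu=8\sqrt m\,\mu/S.$$

On the other hand, $I/81\preceq e^{A(u+u')}\preceq I$ and $\mathcal H$ has rank at most $p$. Thus $\|\mathcal H\|_F\ge\operatorname{Tr}\mathcal H/\sqrt p\ge4\alpha k\sqrt p$. Lemma 3 bounds $\|\Pi_1\mathcal H\|_F$ and $\|\mathcal H\Pi_2\|_F$ by $\alpha k\sqrt p$ each, so

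$$\|(I-\Pi_1)\mathcal H(I-\Pi_2)\|_F\ge2\alpha k\sqrt p.$$

As $\sqrt m\le\alpha\sqrt{kp}/2$, the two bounds give $\mu\ge\sqrt k\,S/2=c_0p^2/(2\sqrt k)$. Comparing with (7) yields $W\ge c\sqrt p\,e^{-Ck}$. Finally, $k$ and $2\tau$ are at most $Cm/p$. ∎

### A.4 Proof of Lemma 2

Set $b=h/20$ and $\lambda=180/h$. Let $X$ be the chain and $N$ an independent Poisson process of rate $\lambda$. We keep the notation $\mu$ for the joint measure. The pair $X'=(X,N)$ is a Markov chain. Let $\nu'$ be the number of states it visits before $T$, and let $\mathcal A=\{t<T\le t+h,\ \nu\le L\}$.

**Step 1: the counter adds few states.** Fix a transient state $j$. Let $\sigma_1<\sigma_2<\cdots$ be the times at which $X'$ enters a new state of the form $(j,\cdot)$. Let $U_a$ be the possibly defective law of $\sigma_a$ when $X'$ starts at $(j,0)$. Consecutive times $\sigma_a$ are separated by a Poisson point, so $\sum_aU_a(I)\le1+\lambda h=181$ for every interval $I$ of length $h$.

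On $\{\sigma_a<\infty\}$, delete the part of $X$ between $\sigma_1$ and $\sigma_a$. By the strong Markov property at these two times, the shortened path and the deleted duration have joint measure $\mu|_{\{j\text{ visited}\}}\otimes U_a$. On $\mathcal A$, the shortened path has $T\le t+h$ and $\nu\le L$, and it confines the deleted duration to an interval of length $h$. Summing over $a$ and $j$,

$$\int_{\mathcal A}\nu'\,d\mu\le181\sum_j\mu(j\text{ visited},\ T\le t+h,\ \nu\le L)\le181\,L\,F(t+h).$$

Therefore $\mu(\mathcal A,\ \nu'>1448L)\le F(t+h)/8$.

**Step 2: decomposition into short pieces.** Let $v_1=X'_0$. The first piece runs until the last exit from $v_1$. Let $v_2$ be the state entered then, and continue in the same way until absorption. This gives distinct states $v_1,\dots,v_n$ with $n\le\nu'$, and durations $Y_1,\dots,Y_n$ that sum to $T$.

Let $p_i(y)$ be the probability that $X'$, started at $v_i$, is at $v_i$ at time $y$ without having visited $v_1,\dots,v_{i-1}$. For a given sequence $(v_i)$, the joint density of the durations is $\prod_ip_i(y_i)$ times the initial mass and the rates of the $n$ exits. The durations are therefore conditionally independent, with densities proportional to $p_i$.

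No piece contains a Poisson point in its interior. A time in a piece longer than $b$ thus has an interval of length $b/2$ free of Poisson points on one of its two sides. Let $Z$ be the total duration of the pieces longer than $b$. Then $\mathbb E[Z\mid X]\le2Te^{-\lambda b/2}$. Since $T\le2t$ on $\mathcal A$,

$$\mu(\mathcal A,\ Z>t/2)\le8e^{-9/2}F(t+h)\le F(t+h)/8.$$

**Step 3: a conditional inequality.** Condition on $(v_i)$, on which durations exceed $b$, and on the values of those durations. Denote the conditional probability by $P$. We claim that, if $n\le1448L$ and $Z\le t/2$,

$$P(t<T\le t+h)\le4\sqrt{P(T\le t)\,P(T\le t+4h)}. \tag{8}$$

For $\beta\ge0$, let $P_\beta$ be the probability proportional to $e^{-\beta T}P$. Under $P_\beta$, the remaining durations are independent, with densities proportional to $wp_i$, where $w(y)=e^{-\beta y}\mathbb 1_{y\le b}$.

The weight $w$ is nonincreasing. Applying the strong Markov property at the first visit to $v_i$ from time $s$ on gives

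$$\int_s^{s+\ell}wp_i\le\int_0^\ell wp_i\qquad(s,\ell\ge0).$$

With $a_i=\mathbb E_\beta Y_i$, this implies $P_\beta(|Y_i-a_i|<a_i/3)\le P_\beta(Y_i\le2a_i/3)$. These two events are disjoint, so the first has probability at most $1/2$, and $\operatorname{Var}_\beta Y_i\ge a_i^2/18$.

Whenever $\mathbb E_\beta T\ge3t/4$, the $a_i$ sum to at least $t/4$. By Cauchy–Schwarz,

$$\sigma^2:=\operatorname{Var}_\beta T\ge\frac{(t/4)^2}{18\cdot1448L}\ge(4h)^2.$$

In that case, the Berry–Esseen theorem for independent summands in $[0,b]$ applies. The distribution function of $T$ under $P_\beta$ is within $b/\sigma=h/(20\sigma)$ of the Gaussian one with the same mean and variance.

Suppose first that $\mathbb E_0T\le t$. Then $P(T\le t)\ge1/4$, by Markov's inequality if $\mathbb E_0T\le3t/4$ and by Berry–Esseen otherwise. So the right side of (8) is at least one.

Suppose now that $\mathbb E_0T>t$. Each $p_i$ is positive near zero, so $\mathbb E_\beta T\to Z\le t/2$ as $\beta\to\infty$. Choose $\beta$ with $\mathbb E_\beta T=t$. For $a\in\{-1,0,3\}$, the interval $I_a=(t+ah,t+(a+1)h]$ lies within $\sigma$ of the mean. The standard Gaussian density is between $0.24$ and $0.4$ on $[-1,1]$, so

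$$0.14\,h/\sigma\le P_\beta(I_a)\le0.5\,h/\sigma.$$

Undo the tilt, and write $K=(h/\sigma)\,\mathbb E_0e^{-\beta(T-t)}$. We obtain

$$P(I_0)\le0.5Ke^{\beta h},\qquad P(I_{-1})\ge0.14Ke^{-\beta h},\qquad P(I_3)\ge0.14Ke^{3\beta h}.$$

Thus $P(I_0)\le4\sqrt{P(I_{-1})P(I_3)}$, which proves (8).

To finish, integrate (8) over the conditioning, apply Cauchy–Schwarz, and add the two exceptional sets of Steps 1 and 2. ∎

### A.5 Proof of Theorem 4

**The system.** Let $U$ be a $3\times3$ orthogonal matrix whose first two rows are $(1,1,1)/\sqrt3$ and $(-1,3,-2)/\sqrt{14}$. Set $A_0=U\operatorname{diag}(-1,-2,-3)U^\top$. Then

$$\psi(t):=(e^{A_0t})_{12}=e^{-t}(1-e^{-t})(2e^{-t}-1)/\sqrt{42}.$$

This function is positive on $(0,t_\ast)$, has a simple zero at $t_\ast=\log2$, and is negative afterwards. Let $A$ be block diagonal with $n=\lfloor p/3\rfloor$ copies of $A_0$, completed by diagonal entries $-1$.

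Consider a cooperative predictor of order $m$ and any $\varepsilon>\Delta$. In $G_2$, keep the first row and the second column of each block. By (2) and (3), the resulting $n\times n$ kernel is

$$g(t)=J_1e^{Mt}E_1=\psi^-(t)I_n+q(t),\qquad q\ge0,\quad\Big\|\int_0^\infty q\Big\|_{2,\infty}\le\varepsilon, \tag{9}$$

where $J_1$ and $E_1$ are submatrices of $J$ and $E$.

**A Markov chain.** Delete the states that lie on no path from an input to an output in the graph of $(J_1,M,E_1)$. This does not change $g$. The weights $\pi_j=\int_0^\infty\mathbf 1^\top J_1e^{Mt}e_j\,dt$ are then positive. They are finite because $g$ is integrable and $j$ is reachable from an input. They satisfy $\pi^\top M=-\mathbf 1^\top J_1$.

After multiplying state $j$ by $\pi_j$, we have $\mathbf 1^\top M+\mathbf 1^\top J_1=0$. Consider the chain that jumps from $j$ to $j'$ at rate $M_{j'j}$, and from $j$ to an absorbing state $i$ at rate $(J_1)_{ij}$. It is absorbed almost surely. Start it from column $l$ of $E_1$, and let $\mu_{il}$ be its path measure restricted to absorption at $i$. Under $\mu_{il}$, the time $T$ has density $g_{il}$.

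**Some block has few long paths.** For a set $S$ of transient states, define $\Gamma^S_{il}=\mu_{il}(S\text{ is visited})$. Decomposing at the first visit to $S$ shows that $\operatorname{rank}\Gamma^S\le|S|$. By (9), the off-diagonal part of $\Gamma^S$ has Frobenius norm at most $\varepsilon\sqrt n$.

Apply the Eckart–Young theorem to the diagonal part of $\Gamma^S$. Its entries, apart from the $|S|$ largest, have squares summing to at most $n\varepsilon^2$. So at most $|S|+n/16$ diagonal entries exceed $4\varepsilon$.

Now put each state in $S$ independently with probability $\varrho=n/(100m)$. The expected number of diagonal entries exceeding $4\varepsilon$ is at most $n/100+n/16<n/3$. Hence some $i$ satisfies $\mathbb P(\Gamma^S_{ii}\le4\varepsilon)\ge2/3$.

Let $L=\lceil2/\varrho\rceil\le Cm/p$. A fixed path with $\nu>L$ misses $S$ with probability at most $e^{-2}<1/6$. With probability at least $1/2$, it therefore visits $S$ while $\Gamma^S_{ii}\le4\varepsilon$. By Fubini's theorem,

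$$\tfrac12\,\mu_{ii}(\nu>L)\le\mathbb E\big[\Gamma^S_{ii}\,\mathbb 1_{\Gamma^S_{ii}\le4\varepsilon}\big]\le4\varepsilon.$$

**This block cannot switch sharply.** Put $f(h)=\int_{t_\ast}^{t_\ast+h}\psi^-$. Under $\mu_{ii}$ we have $F(t_\ast)\le\varepsilon$ and $F(t_\ast+h)\le f(h)+\varepsilon$, while $(t_\ast,t_\ast+h]$ has mass at least $f(h)$. Lemma 2 with $h=t_\ast/(3000\sqrt L)$ gives

$$f(h)-8\varepsilon\le\tfrac14\big(f(h)+\varepsilon\big)+4\sqrt{\varepsilon\big(f(4h)+\varepsilon\big)}.$$

The zero is simple, so $f(h)\ge ch^2$ and $f(4h)\le Cf(h)$. Dividing by $f(h)$ shows that $\varepsilon/f(h)$ is bounded below by an absolute constant. Thus $\varepsilon\ge c/L\ge cp/m$. Letting $\varepsilon$ decrease to $\Delta$ concludes. ∎

### A.6 Proof of Theorem 5

**Upper bound.** We use the following case of Freud's theorem [20]. If $f$ is absolutely continuous on $[0,1]$ and $f'$ has total variation $v$, then for every $k\ge1$ some polynomial $P\ge f$ of degree at most $k$ satisfies $\int_0^1(P-f)\le Cv/k^2$.

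Set $y=e^{-t/3}$ and $f(y)=H(t)/y$. This matrix function extends to a $C^1$ function on $[0,1]$, with $f(0)=f'(0)=0$. The matrix of entrywise variations of $f'$ is

$$v=3\int_0^\infty e^{2t/3}\big|H''+H'+\tfrac29H\big|\,dt,\qquad\text{so}\qquad\|v\|_{2,\infty}\le20\kappa^2.$$

Each entry can be written $f_{il}=g_1-g_2$, where $g_1,g_2$ are convex with slopes in $[0,v_{il}]$. Hence the derivative of $f_{il}^+=\max(g_1,g_2)-g_2$ has variation at most $2v_{il}$.

Apply Freud's theorem to each $f_{il}^+$ to obtain a matrix polynomial $P$, and let $G_1(t)=yP(y)$. Then $G_1\ge H^+$ and

$$\int_0^\infty(G_1-H^+)\,dt=3\int_0^1(P-f^+)\,dy\le Cv/k^2.$$

Define

$$\overline x=H*\underline\omega+G_1*(\overline\omega-\underline\omega),\qquad\underline x=H*\overline\omega-G_1*(\overline\omega-\underline\omega).$$

The kernel $G_1$ is a sum of $k+1$ scalar exponentials with matrix coefficients, so it is realised with $p(k+1)$ states. The two convolutions with $H$ need $2p$ more. The bound on $\Delta$ follows from (3).

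**Lower bound.** Select the same entries as in (9), which gives $g(t,s)=\psi^-(t-s)I_n+q(t,s)$. Let $\varphi=\mathbb 1_{[0,1/2)}-\mathbb 1_{[1/2,1)}$, let $k\ge2m/n$ be an integer, and let $\delta=t_\ast/k$. Define an $nk\times nk$ matrix by

$$\mathcal K_{(i,a),(l,b)}=\frac1\delta\iint\varphi(u/\delta-a)\,\varphi(v/\delta-b)\,g_{il}(t_\ast+u,t_\ast-v)\,du\,dv\qquad(0\le a,b<k).$$

The kernel factors through the predictor state at time $t_\ast$, so $\operatorname{rank}\mathcal K\le m\le nk/2$.

The contribution of $q$ to any row has Euclidean norm at most $\Delta$. To see this, sum its absolute entries over $b$, then apply (3) and Minkowski's inequality in $u$. This contribution therefore has Frobenius norm at most $\Delta\sqrt{nk}$.

The second derivative of $\psi^-$ is a point mass $|\psi'(t_\ast)|$ at $t_\ast$ plus a bounded function. The primitive $\Phi$ of $\varphi$ is a tent function on $[0,1]$, with $\int\Phi(u)\Phi(1-u)\,du=1/12$. Integrating by parts in $u$ and $v$, the contribution of $\psi^-$ to each diagonal block has entries

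$$\tfrac1{12}|\psi'(t_\ast)|\,\delta^2\,\mathbb 1_{a+b=k-1}+O(\delta^3).$$

So $\mathcal K$ is within Frobenius distance $C\sqrt n\,\delta^2+\Delta\sqrt{nk}$ of a permutation matrix multiplied by $|\psi'(t_\ast)|\delta^2/12$. The Eckart–Young theorem gives

$$c\,\delta^2\sqrt{nk/2}\le C\sqrt n\,\delta^2+\Delta\sqrt{nk}.$$

Take $k$ to be the larger of $\lceil2m/n\rceil$ and a sufficiently large absolute constant. Then $\Delta\ge c\delta^2\ge c(p/m)^2$. ∎

### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** The upper bounds are given by Theorem 2. For the lower bound in part 1, let $c,C$ be the constants of Theorem 3. If $c\sqrt p\,e^{-Cm/p}\ge1$, that theorem gives an excess of at least half this quantity. Otherwise $\sqrt p\,e^{-2Cm/p}\le e^{-Cm/p}/c\le p/(cCm)$. In either case, combining with Theorem 4 proves the claim.

For part 2, apply Section A.5 with $n=1$ to the chosen entry. Use $G_1$ instead of $G_2$ if that entry is initially negative. ∎

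**Corollary 2.** The bounds are those of Theorem 3 multiplied by $p^{-1/4}$. The tightest interval lies in $[-p^{-1/4}/2,\,p^{-1/4}/2]^p$, and Algorithm 1 moves each endpoint by at most $p^{-1/4}/2$. This proves part 1.

For part 2, Theorem 3 gives a coordinate $i$ and a time $t\le Cm/p$ with $\overline x_i(t)\ge cp^{1/4}e^{-Cm/p}$. This exceeds one when $p$ is large and $m/(p\log p)$ is below a small absolute constant. For a time-invariant cooperative predictor with constant symmetric bounds, $\overline x_i$ is nondecreasing in time. From then on, the interval contains a state of reward zero. ∎
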